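# A Rank-One Proof of Linear SCM Identifiability under Confounding and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural causal model (SCM) with Gaussian noise is finitely identifiable when its confounders have no Gaussian component and act along linearly independent directions. Sanjaroon & Ramazi (2025) base this theorem on the Darmois–Skitovich theorem, and it also follows from the Kagan–Linnik–Rao theorem. We give a self-contained proof of about one page that uses neither. Add the observed covariance matrix to the Hessian of the logarithm of the observed characteristic function. Then *(i)* the rank-one values of this sum give the confounder directions, *(ii)* one scalar comparison per direction gives the scale and distribution of the confounder, and *(iii)* Cholesky factorization leaves at most $n!$ SCMs, where $n$ is the number of observed variables. No density and no moment beyond the second is needed. We also supply a sign convention without which the original statement is false.

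## 1 Introduction

Two causal models can generate the same data and still disagree about the effect of an intervention. Before an SCM is fitted to observations, one should therefore know which other SCMs fit them equally well. This is the *identifiability* problem. It is harder when the observed variables share hidden causes, called *confounders*, because a dependence may then come from a direct effect or from a hidden one.

Sanjaroon & Ramazi (2025) study the linear SCM $X := AX + BH + CZ$ with Gaussian noise $Z$ and non-Gaussian confounders $H$. Their main result, Theorem 2 of that paper, says that the distribution of $X$ determines the total effects and the distribution of the confounders, and leaves at most one SCM per ordering of the observed variables. The difficulty lies in separating the confounders from each other and from noise of unknown covariance. We show that one identity does both.

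### 1.1 Related literature on identifiability proofs

Solving the SCM for $X$ gives a noisy *Independent Component Analysis (ICA)* model. Comon (1994) derived noiseless ICA identifiability from the Darmois–Skitovich theorem, and Eriksson & Koivunen (2004) obtained more general results from the theory of Kagan, Linnik & Rao (1973). The closest general theorem is that of Forré (2026, Theorem 6.12). It identifies sources without Gaussian components under arbitrary Gaussian noise, needs no moments, and rests on the Kagan–Linnik–Rao theorem. Our scalar comparison is the elementary uniqueness part of the splitting of a random variable into Gaussian and Gaussian-free parts (Forré, 2026, Theorem 6.7).

Hessians of logarithms are an established tool. Yeredor (2000) used them to separate sources. Theis (2004) and Hyvärinen et al. (2023, Section 3.2) used them for short proofs of noiseless identifiability. Goyal et al. (2014) removed Gaussian noise by taking differences of Hessians. Kumar et al. (2024) removed it by correcting the characteristic function with the observed covariance, as we do, and characterized the demixing matrices of square noisy models under a second-moment assumption. Our identity (6) belongs to this line of work.

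Recognizing mixing directions through rank-one matrices is also an existing idea. It appears in fourth-order cumulant methods (De Lathauwer et al., 2007) and in the criterion of Wang & Seigal (2024), whose proof invokes the Kagan–Linnik–Rao theory.

### 1.2 Contribution

The contribution is a proof of a known theorem. *(1)* We evaluate the corrected Hessian at a point orthogonal to all confounder directions but one, so that a single rank-one term survives. This describes the number of confounders and their directions directly in terms of the observed distribution (Lemma 1). To our knowledge, this shortcut has not been used to prove the theorem or its ICA counterpart. *(2)* We deduce all three parts of the theorem without a characterization theorem, complex analysis, whitening, or an eigenvalue argument (Theorem 1). *(3)* We show that the original statement needs a sign convention, and that one step of the original proof needs more than the reason given for it (Examples 1 and 2).

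Section 2 sets up the model and Section 3 states the results. Section 4 compares the available proofs, Section 5 gives the examples, and Section 6 concludes. The whole proof is in the Appendix.

## 2 System model and preliminaries

### 2.1 Notations

The characteristic function (CF) of a random vector $Y$ is $\phi_Y(t)=E[\exp(\sqrt{-1}\,t^\top Y)]$, and $\overset{d}{=}$ means equality in distribution. Primes mark a second model, and dots mark derivatives in one variable. Where $\phi\neq0$, we write $\nabla^2\log\phi$ for the Jacobian of $\nabla\phi/\phi$. This requires no choice of logarithm, and by the product rule it turns products into sums.

Besides calculus and linear algebra, we use three textbook facts:

- A CF determines its distribution.
- A CF may be differentiated twice under the expectation when second moments are finite.
- A symmetric positive definite matrix equals $LL^\top$ for exactly one lower triangular $L$ with positive diagonal, its *Cholesky factor*.

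### 2.2 Problem formulation

A linear SCM $\mathfrak C$ is a system

$$X := AX+BH+CZ, \tag{1}$$

where $X\in\mathbb R^n$ is observed. The confounders $H_1,\dots,H_k$ are independent, with mean zero and variance one. The noise $Z\sim\mathcal N(0,I_n)$ is independent of $H$, and $C$ is diagonal with positive diagonal. The causal graph is acyclic, so $PAP^\top$ is strictly lower triangular for some permutation matrix $P$. We call such a $P$ a *causal order*.

Solving (1) gives

$$X=MH+QZ,\qquad M=(I_n-A)^{-1}B,\qquad Q=(I_n-A)^{-1}C. \tag{2}$$

For a causal order $P$, the matrix $PQP^\top$ is lower triangular with positive diagonal. Conversely, any pair $(M,Q)$ with this property for some $P$ comes from exactly one triple: $C$ is the diagonal part of $Q$, $A=I_n-CQ^{-1}$, and $B=(I_n-A)M$. We therefore write $\mathfrak C(M,Q)$, and denote the columns of $M$ by $m_1,\dots,m_k$.

**Definition 1 (Equivalence class)** *The equivalence class of $\mathfrak C$ consists of all SCMs $\mathfrak C'$, with any number of confounders, that satisfy the assumptions in force and have $X'\overset{d}{=}X$. If this class is finite, $\mathfrak C$ is finitely identifiable.*

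**Definition 2 (Gaussian component)** *A real random variable $Y$ has a Gaussian component if $\phi_Y(s)=e^{-cs^2/2}\psi(s)$ for some $c>0$ and some CF $\psi$.*

**Definition 3 (Corrected Hessian)** *For $t\in\mathbb R^n$ with $\phi_X(t)\ne0$, let*

$$K(t)=E[XX^\top]+\nabla^2\log\phi_X(t)\in\mathbb C^{n\times n}.$$

The function $K$, including its domain, depends only on the distribution of $X$.

## 3 Linear SCM with non-Gaussian confounders

The following are Assumptions 2 to 4 of Sanjaroon & Ramazi (2025), with a sign rule added to the second.

**Assumption 1** *No confounder has a Gaussian component. In particular, none is Gaussian.*

**Assumption 2** *The columns of $M$ increase lexicographically, and the first nonzero entry of each is positive.*

**Assumption 3** *The matrix $M$ has rank $k$.*

Assumption 2 only fixes labels. Any model can be brought to this form by replacing some pairs $(m_i,H_i)$ with $(-m_i,-H_i)$ and renumbering, which leaves $MH$ unchanged.

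**Theorem 1 (Sanjaroon & Ramazi, 2025, Theorem 2)** *Let Assumptions 1 to 3 hold, and let $\mathfrak C(M,Q)$ have $n$ observed variables and $k$ confounders, $1\le k\le n$.*

1. *The equivalence class of $\mathfrak C$ has at most $n!$ members.*
2. *Every member $\mathfrak C'(M',Q')$ has $M'=M$ and $Q'=P^\top Q_PP$ for some permutation matrix $P$, where $Q_P$ is the Cholesky factor of $PQQ^\top P^\top$.*
3. *All members have the same confounder distribution. If $\tilde M$ consists of any $k$ linearly independent rows of $M$, and $\tilde X,\tilde Q$ consist of the corresponding rows of $X,Q$, then*

$$\phi_H(t)=\frac{\phi_{\tilde X}\big((\tilde M^{-1})^\top t\big)}{\phi_Z\big(\tilde Q^\top(\tilde M^{-1})^\top t\big)},\qquad t\in\mathbb R^k. \tag{3}$$

*If the sign rule is omitted, these conclusions hold up to changing the signs of the confounders and re-sorting them, and the class has at most $2^k n!$ members.*

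**Remark 1 (Relation to the original statement)** *The original omits the sign rule, but Example 1 shows that both $M'=M$ and the bound $n!$ need it. The standard Gaussian in (3) has dimension $n$, rather than $k$ as printed there, because $\tilde Q$ is $k\times n$.*

*As in the original proof, the assumptions apply to both models being compared. This is necessary. Without Assumption 1 for $\mathfrak C'$, any sufficiently small amount of Gaussian variance could be moved from the noise into a confounder. Without Assumption 3, a centered Poisson confounder could be split into two in infinitely many ways.*

The proof rests on the following lemma.

**Lemma 1** *Suppose that the confounders are non-Gaussian and that $M$ has rank $k$. Then the column spaces of the rank-one values of $K$ are exactly the lines $\mathbb Cm_1,\dots,\mathbb Cm_k$.*

## 4 Comparison of identifiability proofs

The Cholesky count and formula (3) are short, and we derive them as Sanjaroon & Ramazi (2025) do. The saving is in the identification of $M$.

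**Remark 2 (Identifying the confounder directions)** *The available routes require the following.*

- ***Darmois–Skitovich route:*** *The original proof first infers $MH\overset{d}{=}M'H'$ from the absence of Gaussian components, in passing from its equation (16) to (17). That reason alone is insufficient (Example 2). It then applies the Darmois–Skitovich theorem to $k$-row submatrices and combines the results.*
- ***Kagan–Linnik–Rao route:*** *Forré (2026) converts the noise into extra columns and applies the Kagan–Linnik–Rao theorem, which he proves using finite differences, Fréchet's functional equation, and Marcinkiewicz's theorem. This also covers infinite variances, which model (1) excludes.*
- ***Noiseless Hessian route:*** *The proofs of Theis (2004) and Hyvärinen et al. (2023) can take the place of the Darmois–Skitovich theorem. The noise, the rectangular shape of $M$, and the unknown $k$ must then be handled separately.*
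- ***Noisy ICA route:*** *Goyal et al. (2014) diagonalize a pair of matrices, which requires evaluation points that make all the relevant eigenvalues distinct. Theorem 1 of Kumar et al. (2024) gives the directions for square invertible matrices. Using it here requires its proof and a reduction of the two models to a common square one.*
- ***Rank-one route:*** *Lemma 1 needs one nonzero value of one scalar function for each confounder. The noise cancels in the definition of $K$, rectangular matrices need no reduction, and $k$ is the number of lines found.*

## 5 Examples

The first example illustrates Lemma 1 and the need for the sign rule.

**Example 1** *Take the SCM of Example 1 in Sanjaroon & Ramazi (2025),*

$$X_1=H+\sqrt2Z_1,\qquad X_2=H+X_1+Z_2,$$

*and let $H=\pm1$ with equal probabilities. A variable with a Gaussian component has a continuous, everywhere positive density, so Assumption 1 holds. Here $M=(1,2)^\top$ and $\phi_H(s)=\cos s$, which gives*

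$$K(t)=-\tan^2(t_1+2t_2)\begin{bmatrix}1&2\\2&4\end{bmatrix}.$$

*Every nonzero value has column space $\mathbb C(1,2)^\top$. The two causal orders give*

$$Q=\begin{bmatrix}\sqrt2&0\\ \sqrt2&1\end{bmatrix},\qquad Q'=\begin{bmatrix}\sqrt{2/3}&2/\sqrt3\\0&\sqrt3\end{bmatrix},\qquad QQ^\top=Q'Q'^\top=\begin{bmatrix}2&2\\2&3\end{bmatrix}.$$

*A single column is always sorted. Without the sign rule, $(\pm M,Q)$ and $(\pm M,Q')$ are therefore four equivalent SCMs, although $n!=2$.*

The second example shows that Assumption 1 alone does not separate the confounders from the noise. It uses a classical construction from the decomposition theory of distributions (for that theory, see Linnik & Ostrovskii, 1977).

**Example 2** *Let $U_1,U_2$ be independent with density proportional to $x^2e^{-x^2/2}$, and let $W$ have density proportional to $(4x^2-9)^2e^{-x^2/3}$. These densities are continuous and have zeros, so none of the variables has a Gaussian component. Differentiating the Gaussian Fourier integral gives*

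$$\phi_{U_i}(s)=(1-s^2)e^{-s^2/2},\qquad \phi_W(s)=(1-s^2)^2e^{-3s^2/4}.$$

*Hence $\phi_{U_1+U_2}(s)=e^{-s^2/4}\phi_W(s)$. For a nonzero $m\in\mathbb R^n$, let $Q'$ be the Cholesky factor of $I_n+\frac12mm^\top$. Then*

$$mU_1+mU_2+Z\overset{d}{=}mW+Q'Z.$$

*After the confounders are scaled to unit variance, both sides are SCMs satisfying Assumption 1, yet their confounder parts differ in distribution. The left side violates Assumption 3, so Theorem 1 is not contradicted.*

## 6 Conclusion

Finite identifiability of a linear SCM with Gaussian noise follows from two derivatives of the observed CF. The argument also shows what each hypothesis does. Non-Gaussianity and full column rank give the confounder directions, the absence of Gaussian components gives their scales and distributions, and acyclicity gives the bound $n!$. The proof uses the finite variances built into the model and concerns exact distributions. It does not address estimation from finite samples.

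## A Appendix

We begin with a standard fact in one variable.

**Lemma 2** *Let $\phi$ be the CF of a non-Gaussian variable with mean zero and variance one. Where $\phi\neq0$, put $g=1+\frac{d}{ds}(\dot\phi/\phi)$. Then $g(0)=0$, but $g$ is not identically zero.*

**Proof.** The values $\phi(0)=1$, $\dot\phi(0)=0$, and $\ddot\phi(0)=-1$ give $g(0)=0$. Let $J$ be the largest open interval around $0$ on which $\phi$ has no zero. If $g=0$ on $J$, then $\dot\phi(s)=-s\phi(s)$, so $\phi(s)=e^{-s^2/2}$ on $J$. By continuity, $\phi$ cannot vanish at a finite endpoint of $J$. Hence $J=\mathbb R$ and the variable is Gaussian, a contradiction. $\square$

**Proof of Lemma 1:** By (2) and independence,

$$\phi_X(t)=e^{-t^\top QQ^\top t/2}\prod_{i=1}^k\phi_{H_i}(m_i^\top t), \tag{4}$$

$$E[XX^\top]=QQ^\top+\sum_{i=1}^k m_im_i^\top. \tag{5}$$

Let $g_i$ be the function of Lemma 2 for $H_i$. Where $\phi_X(t)\ne0$, every factor in (4) is nonzero. Apply $\nabla^2\log$ to (4) and add (5). The terms $QQ^\top$ cancel, leaving

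$$K(t)=\sum_{i=1}^k g_i(m_i^\top t)\,m_im_i^\top. \tag{6}$$

Since $M$ has rank $k$, there are $u_1,\dots,u_k\in\mathbb R^n$ with $m_i^\top u_i=1$ and $m_j^\top u_i=0$ for $j\ne i$.

(Every line occurs.) Given $i$, use Lemma 2 to choose $s$ with $\phi_{H_i}(s)\neq0$ and $g_i(s)\ne0$. Then $\phi_X(su_i)\neq0$ by (4). Since $g_j(0)=0$ for all $j$,

$$K(su_i)=g_i(s)\,m_im_i^\top,$$

which has rank one and column space $\mathbb Cm_i$.

(No other line occurs.) If $K(t)$ has rank one, some coefficient $g_i(m_i^\top t)$ in (6) is nonzero. The column space then contains $K(t)u_i=g_i(m_i^\top t)\,m_i\neq0$, so it equals $\mathbb Cm_i$. $\square$

**Proof of Theorem 1:** Let $\mathfrak C'(M',Q')$, with $k'$ confounders, belong to the equivalence class of $\mathfrak C$.

**Step 1 (Confounders).** The two models have the same $K$. By Lemma 1, their columns determine the same set of lines, and within each model these lines are distinct by Assumption 3. Thus $k'=k$ and, after renumbering the confounders of $\mathfrak C'$, we have $m_i'=\lambda_im_i$ with $\lambda_i\ne0$. Each $\lambda_i$ is real because both vectors are real.

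With $u_i$ as above, evaluate (4) for both models at $t=su_i$:

$$e^{-as^2/2}\,\phi_{H_i}(s)=e^{-a's^2/2}\,\phi_{H_i'}(\lambda_is)\qquad\text{for all }s\in\mathbb R,$$

where $a=\|Q^\top u_i\|^2$ and $a'=\|Q'^\top u_i\|^2$. If $a'>a$, then $H_i$ has a Gaussian component, and if $a>a'$, then $H_i'$ has one. Assumption 1 therefore gives $a=a'$, so $H_i\overset{d}{=}\lambda_iH_i'$.

Both confounders have variance one, so $\lambda_i=\pm1$. By Assumption 2, every $\lambda_i$ equals $1$ and the renumbering was trivial. Hence $M'=M$ and, by independence of the entries, $H'\overset{d}{=}H$.

**Step 2 (Noise).** Equation (5) now gives $Q'Q'^\top=QQ^\top$. Let $P$ be a causal order of $\mathfrak C'$. Then $L=PQ'P^\top$ is lower triangular with positive diagonal, and $LL^\top=PQQ^\top P^\top$. Thus $L=Q_P$ and $Q'=P^\top Q_PP$. There are $n!$ permutation matrices, so Parts 1 and 2 follow.

**Step 3 (Formula).** The selected rows of (2) give $\tilde M^{-1}\tilde X=H+\tilde M^{-1}\tilde QZ$, a sum of independent vectors. Taking CFs and dividing by the Gaussian factor, which never vanishes, yields (3). Together with $H'\overset{d}{=}H$, this proves Part 3.

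Finally, if the sign rule is omitted, apply the above after normalizing both models as in Section 3. Each normalized model arises from at most $2^k$ sorted models, one for each choice of signs. This proves the last assertion. $\square$
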